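\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\e}{\boldsymbol{\epsilon}}
\newcommand{\w}{\mathbf w}
\newcommand{\W}{\mathbf W}
\newcommand{\WG}{\mathbf W^{(G)}}
\newcommand{\A}{\mathbf A}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\V}{\mathbf V}
\newcommand{\bH}{\mathbf H}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence of Non-Coherent Over-the-Air\\ Decentralized Learning via Two Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Michelusi's convergence theorem for Non-Coherent Over-the-Air Decentralized Gradient Descent (NCOTA-DGD). The difficult part of the theorem bounds the bias, i.e., the distance from the minimizer of a penalized objective to the global optimum, with a constant of order $\sqrt{L/\mu}$ for $L$-smooth, $\mu$-strongly convex losses. The existing proof linearizes the optimality condition of an auxiliary unconstrained problem and estimates a matrix inverse. Here, the bound follows by comparing the minimum value of the penalized objective with its values at two feasible points. No Hessian, matrix inverse or auxiliary problem is needed. The theorem is recovered in full, with a slightly smaller bias constant under a weaker stepsize condition. A two-node example shows that this constant is within a factor of four of the best possible.
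\end{abstract}

\section{Introduction}
In decentralized federated learning, $N$ devices train a common model without a server. Device $i$ holds a private loss $f_i$, and the network seeks
\begin{align}
\label{P}
\w^*=\argmin_{\w\in\mathbb R^d}\ \frac1N\sum_{i=1}^N f_i(\w).\tag{P}
\end{align}
\emph{Decentralized Gradient Descent} (DGD) \cite{Yuan} approaches \eqref{P} by combining local gradient steps with averaging among neighbors. Michelusi's NCOTA-DGD \cite{ICC} lets a fading channel do the averaging: devices transmit simultaneously, and the received energies give a noisy but unbiased consensus signal.

The main theorem of \cite{ICC} treats $\mu$-strongly convex, $L$-smooth losses and has two parts. The first says that the iterates approach the minimizer of a penalized objective $G$, up to a noise floor. The second bounds the \emph{bias}, the distance from that minimizer to the solution of \eqref{P}, with a constant that grows only as the square root of $\kappa\triangleq L/\mu$.

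Most of the work lies in the bias. The argument in \cite{ICC} 1) passes to the unconstrained minimizer of $G$; 2) linearizes its optimality condition with a mean Hessian; 3) bounds the inverse of the resulting matrix on a subspace; and 4) verifies that the unconstrained minimizer is feasible. Step 3 is deferred to \cite{TSP}, where this inverse is handled by block inversion and a Schur complement. Larsson and Michelusi \cite{LM} later gave an accessible analysis of unconstrained DGD, based on contractions and a mean Hessian theorem. Their bias constant, also used in the recent works \cite{VMD,Budget}, is proportional to $\kappa$, and so does not yield that of \cite{ICC}. Choi and Kim \cite{CK} study projected DGD under different hypotheses; on general domains, their bias bound has the order of the square root of the stepsize.

In contrast, we replace all four steps with two comparisons of values of $G$. Comparing the minimizer with the optimum bounds the disagreement among the nodes. Comparing it with \emph{its own translate, recentered at the optimum}, shows that the bias is at most $\sqrt\kappa$ times the disagreement. Both comparisons apply directly to the constrained minimizer.

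The first comparison is standard in the theory of penalty methods \cite[Ch.~17]{NW}. The second adapts the energy argument behind the symmetric form of C\'ea's lemma \cite[Sec.~2.4]{Ciarlet}; we know of no earlier use of it for the bias of DGD. The remaining ingredients are known, and are proved here for completeness. The penalized objective comes from \cite{Yuan}, and the mean-square recursion and noise estimate follow \cite{ICC}. For the contraction of a gradient step, we use a geometric form of the four-point argument of \cite[Lemma~2.1]{WW} (see also \cite{BAJN}), in place of the co-coercivity theorem invoked in \cite{ICC}.

Sec.~\ref{model} recalls the algorithm, and Sec.~\ref{analysis} states the theorem. Sec.~\ref{example} tests the bias bound on an example, and Sec.~\ref{concl} concludes. The full proof is in the Appendix.

\emph{Notation}: $\norm{\cdot}$ is the Euclidean norm and $\norm{\mathbf a}_{\E}\triangleq(\E\norm{\mathbf a}^2)^{1/2}$; the subscript $\E|\mathcal F$ indicates conditioning on $\mathcal F$. The symbols $\mathbf e_m$, $\mathbf 1$, $\mathbf I$ and $\otimes$ denote a standard basis vector, the all-ones vector, the identity and the Kronecker product. A vector in $\mathbb R^{Nd}$ consists of $N$ \emph{blocks} in $\mathbb R^d$, one per node. The Taylor remainder of a differentiable function $\phi$ is
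\[
D_\phi(\A,\X)\triangleq\phi(\A)-\phi(\X)-\nabla\phi(\X)^\top(\A-\X).
\]

\section{System Model and NCOTA-DGD}
\label{model}
The model is that of \cite{ICC}. In frame $k\geq0$, node $i$ holds a vector $\w_{i,k}$ in the ball $\mathcal W\triangleq\{\w\in\mathbb R^d:\norm{\w}\leq R\}$. The $\sigma$-algebra $\mathcal F_k$ records these vectors and all earlier frames.

\subsection{Encoding}
Set $M=d+1$, $\mathbf z_M=-R\mathbf 1$, and $\mathbf z_m=2Rd\,\mathbf e_m-R\mathbf 1$ for $m\leq d$. Node $i$ forms the weights
\[
p_{i,m}^k=\frac{\mathbf e_m^\top\w_{i,k}+R}{2Rd}\ \ (m\leq d),\quad
p_{i,M}^k=1-\sum_{m=1}^d p_{i,m}^k.
\]
The first $d$ weights lie in $[0,1/d]$, so all $M$ are non-negative. They sum to one and satisfy $\sum_m p_{i,m}^k\mathbf z_m=\w_{i,k}$.

\subsection{Transmission}
Each node transmits in one of two slots, fixed in advance, and listens in the other. Let $\mathcal N_i$ be the set of nodes in the slot opposite to that of $i$. The weights set the energies of $M$ orthogonal preambles, and the $m$th correlator of node $i$ outputs
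\[
r_{i,m}^k=\sum_{j\in\mathcal N_i}h_{i,j}^k\sqrt{p_{j,m}^k}+n_{i,m}^k.
\]
Here $h_{i,j}^k\sim\mathcal{CN}(0,\Lambda_{i,j})$ with $\Lambda_{i,j}=\Lambda_{j,i}$, and $n_{i,m}^k\sim\mathcal{CN}(0,\sigma^2/(ME))$, where $\sigma^2$ is the noise variance and $E$ the energy per sample. The Gaussian variables in this sum are independent of each other and of $\mathcal F_k$. Given $\mathcal F_k$, the energy $|r_{i,m}^k|^2$ is therefore exponential, with mean
\begin{align}
\label{mean}
\nu_{i,m}^k\triangleq\sum_{j\in\mathcal N_i}\Lambda_{i,j}\,p_{j,m}^k+\frac{\sigma^2}{ME}.
\end{align}

\subsection{Consensus signal}
From the received energies, node $i$ builds
\[
\mathbf d_{i,k}=\sum_{m=1}^M\Big(|r_{i,m}^k|^2-\frac{\sigma^2}{ME}\Big)(\mathbf z_m-\w_{i,k}).
\]
By \eqref{mean}, $\mathbf d_{i,k}=\sum_{j\in\mathcal N_i}\Lambda_{i,j}(\w_{j,k}-\w_{i,k})+\e_{i,k}$, where
\begin{align}
\label{noise}
\e_{i,k}\triangleq\sum_{m=1}^M\big(|r_{i,m}^k|^2-\nu_{i,m}^k\big)(\mathbf z_m-\w_{i,k})
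\end{align}
has zero mean given $\mathcal F_k$.

Let $\Lambda^*\triangleq\max_i\sum_{j\in\mathcal N_i}\Lambda_{i,j}>0$. The mixing matrix $\boldsymbol\Omega$ has off-diagonal entries $\Lambda_{i,j}/\Lambda^*$ for $j\in\mathcal N_i$ and zero otherwise; its diagonal makes each row sum to one. It is symmetric and stochastic, with eigenvalues $1=\rho_1\geq\dots\geq\rho_N\geq-1$.

\subsection{Local update}
With stepsizes $\gamma,\eta>0$ and the Euclidean projection $\Pi$ onto $\mathcal W$, the next iterate is
\begin{align}
\label{update}
\w_{i,k+1}=\Pi[\w_{i,k}+\gamma\mathbf d_{i,k}-\eta\nabla f_i(\w_{i,k})].
\end{align}

\section{Convergence Analysis}
\label{analysis}
Let $\W_k$ and $\e_k$ have blocks $\w_{i,k}$ and $\e_{i,k}$. Put $\W^*\triangleq\mathbf 1\otimes\w^*$, $f(\W)\triangleq\sum_i f_i(\w_i)$, and
\begin{align*}
\bH&\triangleq\frac{\gamma\Lambda^*}{\eta}(\mathbf I_N-\boldsymbol\Omega)\otimes\mathbf I_d,\\
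G(\W)&\triangleq f(\W)+\tfrac12\W^\top\bH\W.
\end{align*}
In terms of the gradient step $T(\W)\triangleq\W-\eta\nabla G(\W)$ and the projection $\Pi^N$ onto $\mathcal W^N$, the update \eqref{update} reads
\begin{align}
\label{stack}
\W_{k+1}=\Pi^N[T(\W_k)+\gamma\e_k].
\end{align}
The hypotheses are the same as in \cite{ICC}.

\begin{assumption}
\label{A1}
Every $f_i$ is $\mu$-strongly convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient, with $0<\mu\leq L$.
\end{assumption}
\begin{assumption}
\label{A2}
The margin $\zeta\triangleq R-\norm{\w^*}$ is positive.
\end{assumption}
\begin{assumption}
\label{A3}
The spectral gap $1-\rho_2$ is positive.
\end{assumption}

Assumption~\ref{A1} enters only through the bounds
\begin{align}
\label{sandwich}
\frac\mu2\norm{\A-\X}^2\leq D_f(\A,\X)\leq\frac L2\norm{\A-\X}^2.
\end{align}
The left one is the definition of strong convexity, and the right one follows by integrating $\nabla f$ from $\X$ to $\A$. Since $G$ is strongly convex, it has a unique minimizer $\WG$ on $\mathcal W^N$. The error splits as
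\begin{align}
\label{split}
\norm{\W_k{-}\W^*}_{\E}\leq\norm{\W_k{-}\WG}_{\E}+\norm{\WG{-}\W^*},
\end{align}
and the theorem controls both terms.

\begin{theorem}[{\cite[Theorem~1]{ICC}}]
\label{main}
Let Assumptions~\ref{A1}--\ref{A3} hold, and set $\nabla_{\max}\triangleq\max_i\norm{\nabla f_i(\w^*)}$ and $Z\triangleq\frac{(1-\rho_2)\Lambda^*}{2\sqrt{1+L/\mu}}$. Suppose that
\begin{align*}
&\textup{\textbf{(C1)}}\quad\eta(\mu+L)+\gamma\Lambda^*(1-\rho_N)\leq2,\\
&\textup{\textbf{(C2)}}\quad\sqrt N\,\nabla_{\max}\,\eta/\gamma\leq\zeta Z.
\end{align*}
Then, for every $k\geq0$,
\begin{align}
\label{track}
\frac{\norm{\W_k{-}\WG}_{\E}}{\sqrt N}
&\leq2R\Big[\frac{\sqrt2d}{\sqrt\mu}\Big(\Lambda^*{+}\frac{\sigma^2}{E}\Big)\frac{\gamma}{\sqrt\eta}+e^{-\mu\eta k}\Big],\\
\label{bias}
\frac{\norm{\WG{-}\W^*}}{\sqrt N}&\leq\frac{\nabla_{\max}}{Z}\frac\eta\gamma.
\end{align}
\end{theorem}

The proof in the Appendix gives slightly more. Define
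\[
\lambda\triangleq\frac{\gamma\Lambda^*(1-\rho_2)}{\eta},\qquad
\delta\triangleq\frac{2\sqrt N\,\nabla_{\max}}{\lambda}.
\]
Then \textbf{C2} says that $\sqrt{1+\kappa}\,\delta\leq\zeta$, and \eqref{bias} says that $\norm{\WG-\W^*}\leq\sqrt{1+\kappa}\,\delta$. We show that
\begin{align}
\label{better}
\delta\leq\zeta\quad\Longrightarrow\quad\norm{\WG-\W^*}\leq\sqrt\kappa\,\delta,
\end{align}
which allows a ratio $\eta/\gamma$ larger by the factor $\sqrt{1+\kappa}$.

The idea is that moving all nodes by a common vector changes neither the penalty nor the linear part of $f$ at $\W^*$. Among its feasible translates, $\WG$ therefore minimizes the remainder $D_f(\cdot,\W^*)$. By \eqref{sandwich}, it also minimizes the distance to $\W^*$, up to a factor $\sqrt\kappa$.

The rate found in \cite{ICC} follows at once.

\begin{corollary}
Fix $0<\theta<1$. For a horizon $K$, take $\eta\propto K^{-\theta}$ and $\gamma\propto K^{-3\theta/4}$. Then $\norm{\W_K-\W^*}_{\E}=\mathcal O(K^{-\theta/4})$.
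\end{corollary}

Indeed, \textbf{C1} and \textbf{C2} hold for large $K$, both $\gamma/\sqrt\eta$ and $\eta/\gamma$ are proportional to $K^{-\theta/4}$, and $e^{-\mu\eta K}$ decays faster than any power of $K$. The claim then follows from \eqref{split}--\eqref{bias}.

\section{Numerical Example}
\label{example}
A quadratic instance shows how little the short proof loses.

\emph{Network}: Take $d=2$ and two nodes, labeled $+$ and $-$, in opposite slots. Then $\rho_2=-1$ and the penalty in $G$ equals $\frac\lambda4\norm{\w_+-\w_-}^2$.

\emph{Losses}: Let $f_\pm(u,v)=\frac12(au^2+bv^2)\mp(cuv+v)$, with
\[
a=\frac{2\mu L}{L+\mu},\quad b=\frac{L^2+\mu^2}{L+\mu},\quad c=\sqrt{\mu L}\,\frac{L-\mu}{L+\mu}.
\]
Since $a+b=\mu+L$ and $ab-c^2=\mu L$, both Hessians have eigenvalues $\mu$ and $L$. Moreover, $\w^*=\mathbf 0$ and $\nabla_{\max}=1$.

\emph{Evaluation}: Substitution shows that $\nabla G$ vanishes at $\w_\pm=(cs/a,\pm s)$, where $1/s=\lambda+(L+\mu)/2$. For large $\lambda$ this point is feasible, and so
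\[
\frac{\norm{\WG-\W^*}}{\sqrt N}=\frac{\kappa+1}{2\sqrt\kappa}\cdot\frac1{\lambda+(L+\mu)/2}.
\]
The bound from \eqref{better} is $2\sqrt\kappa/\lambda$. As $\lambda\to\infty$, its ratio to the exact value tends to $4\kappa/(\kappa+1)<4$, so the order $\sqrt\kappa$ cannot be lowered. With $\mu=0.01$ and $L=0.26$, as in the experiments of \cite{ICC}, the exact value is asymptotically $2.65/\lambda$, while \eqref{better} gives $10.20/\lambda$ and \eqref{bias} gives $10.39/\lambda$ (to two decimals).

\section{Conclusions}
\label{concl}
The convergence theorem for NCOTA-DGD follows from the quadratic bounds \eqref{sandwich} by elementary arguments. Its bias estimate, previously obtained through a mean Hessian and a matrix inverse, needs only two comparisons of objective values. These give the correct order in the condition number and also relax the stepsize condition.

\appendix

\begin{proof}[Proof of Theorem~\ref{main}]
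\emph{Proof of \eqref{track}.} Let $q\triangleq1-\mu\eta$. By \textbf{C1} and $\mu\leq L$, we have $0\leq q<1$. We use two textbook facts \cite{BNO}: projection onto a closed convex set is $1$-Lipschitz, and a minimizer of a differentiable convex function over such a set is fixed by the projected gradient step. Thus $\WG=\Pi^N[T(\WG)]$. Subtracting this from \eqref{stack} and using $\E[\e_k|\mathcal F_k]=\mathbf 0$ gives
\begin{align*}
\norm{\W_{k+1}{-}\WG}_{\E}^2
&\leq\norm{T(\W_k){-}T(\WG)}_{\E}^2+\gamma^2\norm{\e_k}_{\E}^2\\
&\leq q^2\norm{\W_k{-}\WG}_{\E}^2+\gamma^2NS^2,
\end{align*}
by Lemmas~\ref{contr} and~\ref{var} below, with $S\triangleq2\sqrt2Rd(\Lambda^*+\sigma^2/E)$. The set $\mathcal W^N$ has diameter $2R\sqrt N$, and $\sum_{j\geq0}q^{2j}\leq1/(1-q)=1/(\mu\eta)$. Iterating,
\begin{align*}
\frac1N\norm{\W_k-\WG}_{\E}^2
&\leq4R^2q^{2k}+\frac{\gamma^2S^2}{\mu\eta}\\
&\leq\Big(2Re^{-\mu\eta k}+\frac{\gamma S}{\sqrt{\mu\eta}}\Big)^2,
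\end{align*}
which is \eqref{track}.

\emph{Proof of \eqref{bias}.} It suffices to prove \eqref{better}, so assume $\delta\leq\zeta$. The vector $\mathbf g\triangleq\nabla f(\W^*)$ has norm at most $\sqrt N\,\nabla_{\max}$, and its blocks sum to zero because $\w^*$ solves \eqref{P}. Since $\bH\W^*=\mathbf 0$,
\begin{align}
\label{expand}
G(\W^*+\X)-G(\W^*)=D(\X)+Q(\X),
\end{align}
where $D(\X)\triangleq D_f(\W^*+\X,\W^*)\geq0$ and $Q(\X)\triangleq\mathbf g^\top\X+\frac12\X^\top\bH\X$.

Let $\bD\triangleq\WG-\W^*$, let $\mathbf m$ be the average of its blocks, and let $\V\triangleq\bD-\mathbf 1\otimes\mathbf m$. Both $\mathbf g^\top$ and $\bH$ annihilate $\mathbf 1\otimes\mathbf m$, so
\[
Q(\V)=Q(\bD).
\]
Also, the blocks of $\V$ sum to zero, so $\V^\top\bH\V\geq\lambda\norm{\V}^2$.

\emph{First comparison.} Since $\W^*\in\mathcal W^N$, we have $G(\WG)\leq G(\W^*)$. By \eqref{expand} and $D\geq0$,
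\[
0\geq Q(\bD)=Q(\V)\geq\frac\lambda2\norm{\V}^2-\norm{\mathbf g}\,\norm{\V}.
\]
Hence $\norm{\V}\leq2\norm{\mathbf g}/\lambda\leq\delta$.

\emph{Second comparison.} Each block of $\W^*+\V$ now has norm at most $\norm{\w^*}+\delta\leq R$. This point is therefore feasible, and $G(\WG)\leq G(\W^*+\V)$. The terms $Q$ in \eqref{expand} cancel, leaving $D(\bD)\leq D(\V)$. By \eqref{sandwich},
\[
\frac\mu2\norm{\bD}^2\leq D(\bD)\leq D(\V)\leq\frac L2\delta^2,
\]
which is \eqref{better}.
\end{proof}

\begin{lemma}
\label{contr}
Under \textup{\textbf{C1}}, $\norm{T(\X)-T(\Y)}\leq q\norm{\X-\Y}$ for all $\X,\Y\in\mathbb R^{Nd}$.
\end{lemma}
\begin{proof}
We have $T=\nabla\phi$ for $\phi\triangleq\frac12\norm{\cdot}^2-\eta G$, and
\[
D_\phi(\A,\X)=\tfrac12(\A{-}\X)^\top(\mathbf I{-}\eta\bH)(\A{-}\X)-\eta D_f(\A,\X).
\]
The eigenvalues of $\eta\bH$ lie in $[0,\gamma\Lambda^*(1-\rho_N)]$, and \textbf{C1} reads $1-\gamma\Lambda^*(1-\rho_N)-\eta L\geq-q$. Hence \eqref{sandwich} gives $|D_\phi(\A,\X)|\leq\frac q2\norm{\A-\X}^2$.

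Fix $\X\neq\Y$. The function $\ell(\A)\triangleq D_\phi(\A,\Y)-D_\phi(\A,\X)$ is affine, with gradient $T(\X)-T(\Y)$. On the sphere with diameter $[\X,\Y]$, Pythagoras' theorem gives
\[
|\ell(\A)|\leq\tfrac q2\big(\norm{\A-\X}^2+\norm{\A-\Y}^2\big)=\tfrac q2\norm{\X-\Y}^2.
\]
The maximum and minimum of $\ell$ on this sphere differ by exactly $\norm{T(\X)-T(\Y)}\,\norm{\X-\Y}$, which is therefore at most $q\norm{\X-\Y}^2$.
\end{proof}

\begin{lemma}
\label{var}
$\norm{\e_{i,k}}_{\E|\mathcal F_k}\leq S$ for all $i,k$. Hence $\norm{\e_k}_{\E}^2\leq NS^2$.
\end{lemma}
\begin{proof}
Any two codewords $\mathbf z_m$ are within $2\sqrt2Rd$ of each other, and $\w_{i,k}$ lies in their convex hull. Thus $\norm{\mathbf z_m-\w_{i,k}}\leq2\sqrt2Rd$. The standard deviation of an exponential variable equals its mean. Applying Minkowski's inequality to \eqref{noise}, which needs no independence across $m$, we get
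\[
\norm{\e_{i,k}}_{\E|\mathcal F_k}\leq2\sqrt2Rd\sum_{m=1}^M\nu_{i,m}^k.
\]
By \eqref{mean}, the sum equals $\sum_{j\in\mathcal N_i}\Lambda_{i,j}+\sigma^2/E\leq\Lambda^*+\sigma^2/E$.
\end{proof}

\end{document}
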